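# EXACT RATES OF CONVERGENCE UNDER FIXED AND ADAPTIVE DISCRETIZATION OF SEMI-INFINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate preservation theorems show that an algorithm obeys the same upper bound on its rate of convergence on a semi-infinite problem and on its discretizations. We ask whether the rate itself is preserved. We treat the Pironneau-Polak-Pshenichnyi algorithm on smooth, strongly convex minimax problems with a nondegenerate solution and interior maximizers, scaled so that the Hessians in the decision variable are bounded by the identity. On uniform grids with generic data, and on random samples, we find that (i) the exact rate has a limit distribution but, outside one case that we characterize, no limit, and (ii) the limiting mean of $(I-J)^{-1}$, where $J$ is the iteration matrix, equals its value for the undiscretized problem. Hence the limiting mean relaxation time lies between $1$ and $1+s$ times the undiscretized one, where $s$ is the rank of a curvature term. Both constants are sharp. In contrast, (iii) the Polak-He refinement test with exponent $\sigma>1$ yields a rate no worse than the exact undiscretized rate. For $\sigma<1$, with minimal refinement, generic data and $s\ge1$, linear convergence is lost.

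## KEY WORDS

semi-infinite minimax, discretization, linear convergence, mesh independence, Delaunay cells.

## 1. INTRODUCTION

A semi-infinite minimax problem, $\min_x\max_{y\in Y}\phi(x,y)$, is usually solved by replacing $Y$ with a grid of mesh size $1/q$. Polak and He [Pol.1] observed that the standard rate constant of the Pironneau-Polak-Pshenichnyi (PPP) algorithm [Pir.1, Psh.1] is the same for every $q$. They then constructed a refinement test, governed by an exponent $\sigma>1$, which retains this constant when $q$ grows during the computation.

That constant is an upper bound, built from bounds on $\phi_{xx}$. The exact rate depends on more. In the semi-infinite problem the maximizers move with $x$, and their motion contributes a curvature term $S$, familiar from reduction theory [Het.1]. On a grid they cannot move. Near the discrete solution, the extra curvature in a given direction is either absent or concentrated in a kink. Hence it is not clear that a fine grid reproduces the exact rate, or which rate an adaptive scheme inherits.

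For example, let $\phi(x,y)=\frac a2x^2+bx(y-\hat y)-\frac12(y-\hat y)^2$, with $a\in(0,1)$, $b\neq0$ and $\hat y\in(0,1)$ irrational. The exact rate without discretization is $\hat\rho=(1-a)/(1+b^2)$. On the grid it is $1-a$ for a proportion $a/(a+b^2)$ of all $q$, and $0$ for a proportion $b^2/(a+b^2)$. Thus the discrete rates do not approach $\hat\rho$. Nevertheless, the mean of $\rho/(1-\rho)$ over $q$ is exactly $\hat\rho/(1-\hat\rho)$. We will show that this is the scalar case of a matrix identity, valid for any number of variables, parameters and maximizers, and for random samples as well as for uniform grids.

Earlier work on discretization gives the order of the error in the solution [Sti.1], error bounds in terms of a computing budget [Roy.1], and, for the one dimensional Lasso, the active grid points [Duv.1]. For smooth operator equations, Newton's method is asymptotically mesh independent [All.1]. We know of no earlier determination of the limiting behavior of the exact rate on semi-infinite problems.

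Our proofs borrow several ideas. The tiling in Section 3 is a sheared form of Edelsbrunner's mixed complex [Ede.1], whose cell volumes were summed in [Ede.2]. When $Y$ is an interval, our averaging identity is a form of the formula for determinantal sampling in [Mut.1]. The transfer of an active set from a Poisson limit to a finite sample also occurs in [Hen.1], for smallest enclosing balls.

In Section 2, we compute the exact rates. In Section 3, we analyze the problem obtained by magnifying the grid around the maximizers. Section 4 deals with fixed discretization, and Section 5 with adaptive discretization.

We use the following notation. If the columns of $X$ are an orthonormal basis of a subspace $V$, then $\det_VH\triangleq\det(X^\top HX)$ and, for $H\succ0$, $G(H,V)\triangleq X(X^\top HX)^{-1}X^\top$. For $V=\{0\}$, these are $1$ and $0$, respectively. The orthogonal projection on $V$ is $P_V=G(I,V)$, and co denotes the convex hull.

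## 2. MINIMAX PROBLEMS AND THEIR EXACT RATES

Let $Y=[0,1]^p$, and consider

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad\psi(x)\triangleq\max_{y\in Y}\phi(x,y).\tag{2.1}$$

**Assumption 2.1:**

(i) $\phi$ is three times continuously differentiable, and for some $m\in(0,1)$, $mI\preceq\phi_{xx}(x,y)\preceq I$ on $\mathbb R^n\times Y$.

(ii) At the solution $\hat x$, the function $\phi(\hat x,\cdot)$ has finitely many maximizers $\hat y_1,\dots,\hat y_r$. They are interior to $Y$, and $C_j\triangleq-\phi_{yy}(\hat x,\hat y_j)\succ0$.

(iii) The vectors $g_j\triangleq\nabla_x\phi(\hat x,\hat y_j)$ are affinely independent, and $\sum_j\mu_jg_j=0$ for some $\mu_j>0$ with $\sum_j\mu_j=1$. ■

This assumption is in force throughout. With $A_j\triangleq\phi_{xx}(\hat x,\hat y_j)$ and $B_j\triangleq\phi_{yx}(\hat x,\hat y_j)\in\mathbb R^{p\times n}$, let

$$A\triangleq\sum_j\mu_jA_j,\qquad S\triangleq\sum_j\mu_jB_j^\top C_j^{-1}B_j,\tag{2.2a}$$

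$$T\triangleq\{g_1,\dots,g_r\}^\perp,\qquad T_0\triangleq T\cap\ker S,\qquad s\triangleq\dim T-\dim T_0\le rp.\tag{2.2b}$$

Let $\ell(x,z,y)\triangleq\phi(x,y)+\langle\nabla_x\phi(x,y),z-x\rangle$. For a nonempty compact $Z\subset Y$, let $\psi_Z(x)\triangleq\max_{y\in Z}\phi(x,y)$, let $\hat x_Z$ be its minimizer, and define

$$\tilde\psi_Z(x,z)\triangleq\max_{y\in Z}\ell(x,z,y)+\tfrac12\|z-x\|^2,\tag{2.3a}$$

$$\Phi_Z(x)\triangleq\arg\min_z\tilde\psi_Z(x,z),\qquad\theta_Z(x)\triangleq\tilde\psi_Z(x,\Phi_Z(x))-\psi_Z(x).\tag{2.3b}$$

The PPP algorithm takes an Armijo step along $\Phi_Z(x)-x$. We omit the subscript when $Z=Y$, and write $q$ for it when $Z$ is a grid $Y_q$. For the *uniform grid* $Y_q=\{0,1/q,\dots,1\}^p$, the functions $\psi_q$ and $\theta_q$ agree with those obtained by linear interpolation in [Pol.1].

**Lemma 2.1:** For all $x,z\in\mathbb R^n$, with $x^+=\Phi_Z(x)$,

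$$\psi_Z(x^+)-\psi_Z(x)\le\theta_Z(x)\le-\tfrac12\|x^+-x\|^2\le-\tfrac{m^2}8\|x-\hat x_Z\|^2,\tag{2.4a}$$

$$\psi_Z(x^+)+\tfrac12\|x^+-z\|^2\le\psi_Z(z)+\tfrac{1-m}2\|x-z\|^2,\tag{2.4b}$$

$$\|x^+-\hat x_Z\|\le\sqrt{1-m}\,\|x-\hat x_Z\|.\tag{2.4c}$$

**Proof:** By Assumption 2.1(i), $\psi_Z(z)\le\tilde\psi_Z(x,z)\le\psi_Z(z)+\frac{1-m}2\|x-z\|^2$. By strong convexity, $\tilde\psi_Z(x,x^+)+\frac12\|x^+-z\|^2\le\tilde\psi_Z(x,z)$. These relations give (2.4b) and, with $z=x$, the first two inequalities in (2.4a). Setting $z=\hat x_Z$ in (2.4b) gives (2.4c). This yields the last inequality in (2.4a), because $1-\sqrt{1-m}\ge m/2$. ■

**Remark 2.1:** By (2.4a), the Armijo rule accepts the unit step, so that the algorithm is $x_{i+1}=\Phi_Z(x_i)$. A bound $\phi_{xx}\preceq MI$ can be brought to our form by dividing $\phi$ by $M$. We do not treat scalings for which the Armijo rule backtracks. ■

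Suppose that $\Phi_Z$ has a derivative $J_Z$ at $\hat x_Z$, with spectral radius $\rho_Z<1$. Then $\rho_Z$ is the supremum of $\overline{\lim}\,\|x_i-\hat x_Z\|^{1/i}$ over all sequences of iterates converging to $\hat x_Z$ [Ort.1, 10.1.4]. We call $\rho_Z$ the *exact rate*, and $t(\rho)\triangleq\rho/(1-\rho)$ the *relaxation time*. The asymptotic number of iterations needed to reduce the error by the factor $e$ is $1/\log(1/\rho)$, which lies in $[t(\rho),t(\rho)+1]$.

We call a finite set $Z$ *regular* if the gradients $\nabla_x\phi(\hat x_Z,y)$ at its active points are affinely independent and have a vanishing convex combination with positive coefficients $\lambda_y$. In that case, let $T_Z$ be the orthogonal complement of these gradients, and let $A_Z\triangleq\sum_y\lambda_y\phi_{xx}(\hat x_Z,y)$. The next lemma is a sensitivity calculation of standard type (see [Rob.1]).

**Lemma 2.2:** (i) $\Phi$ is differentiable at $\hat x$, with derivative $\hat J=G(I+S,T)(I-A)$.

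(ii) If $Z$ is regular, then $J_Z=P_{T_Z}(I-A_Z)$.

**Proof:** (i) For $(x,z)$ near $(\hat x,\hat x)$, the maximum of $\ell(x,z,\cdot)$ is attained among $r$ local maximizers $y_j(x,z)$, which are continuously differentiable. Differentiating $\nabla_y\ell=0$ at $(\hat x,\hat x)$ gives $\partial y_j/\partial x=0$ and $\partial y_j/\partial z=C_j^{-1}B_j$. Consider the following equations in $(z,\lambda,v)$:

$$\sum_j\lambda_j\nabla_x\phi(x,y_j(x,z))+z-x=0,\qquad\ell(x,z,y_j(x,z))=v\ \ \forall j,\qquad\sum_j\lambda_j=1.$$

They hold at $x=z=\hat x$, $\lambda=\mu$, $v=\psi(\hat x)$, where their linearization is

$$(I+S)\delta z+\sum_j\delta\lambda_jg_j=(I-A)\delta x,\qquad\langle g_j,\delta z\rangle=\delta v\ \ \forall j,\qquad\sum_j\delta\lambda_j=0.$$

Since $\sum_j\mu_jg_j=0$, we get $\delta v=0$ and $\delta z\in T$. Projecting the first equation on $T$ gives $\delta z=\hat J\delta x$, and $\delta\lambda$ is then determined, by affine independence. Hence the implicit function theorem yields a differentiable solution, with $\lambda>0$. By convexity, its $z$ component is $\Phi(x)$.

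(ii) Repeat the argument with the active points in place of the $y_j(x,z)$. They are constant, so the term $S$ is absent. ■

Let $\hat\rho$ be the spectral radius of $\hat J$. For a subspace $V$, let $\rho(V)$ be the spectral radius of $J(V)\triangleq P_V(I-A)$. Let $R\triangleq(I-A)^{1/2}$.

**Lemma 2.3:** With a maximum over the empty set taken to be $0$,

$$\hat\rho=\max_{0\ne\xi\in T}\frac{\langle\xi,(I-A)\xi\rangle}{\langle\xi,(I+S)\xi\rangle},\qquad\rho(V)=\max_{0\ne\xi\in V}\frac{\langle\xi,(I-A)\xi\rangle}{\|\xi\|^2},\tag{2.5a}$$

$$t(\hat\rho)=\lambda_{\max}(RG(A+S,T)R),\qquad t(\rho(V))=\lambda_{\max}(RG(A,V)R),\tag{2.5b}$$

$$(I-\hat J)^{-1}=I+G(A+S,T)(I-A),\qquad(I-J(V))^{-1}=I+G(A,V)(I-A).\tag{2.5c}$$

**Proof:** The formulas on the right are those on the left with $S=0$ and $T=V$. If $X$ is an orthonormal basis of $T$, then $\hat J$ has the same nonzero eigenvalues as $(X^\top(I+S)X)^{-1}X^\top(I-A)X$. This gives (2.5a). Hence $t(\hat\rho)$ is the maximum on $T$ of $\langle\xi,(I-A)\xi\rangle/\langle\xi,(A+S)\xi\rangle$, which gives (2.5b). Finally, $G_1=G(I+S,T)$ and $G_2=G(A+S,T)$ satisfy $G_2-G_1=G_2(I-A)G_1$, and (2.5c) follows by multiplying out. ■

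## 3. THE MAGNIFIED PROBLEM

Let $\Lambda_1,\dots,\Lambda_r\subset\mathbb R^p$ be nonempty, locally finite sets. They will represent the grid near the $\hat y_j$, magnified by the factor $q$. Consider

$$\min_{\xi\in T}\ \tfrac12\langle\xi,A\xi\rangle+\sum_j\mu_j\max_{k\in\Lambda_j}\{\langle k,B_j\xi\rangle-\tfrac12\langle k,C_jk\rangle\}.\tag{3.1}$$

Let $d\triangleq rp$, and define linear maps into $\mathbb R^d$ by

$$U(k_1,\dots,k_r)\triangleq\big((\mu_jC_j)^{1/2}k_j\big)_j,\qquad F\xi\triangleq\big(\mu_j^{1/2}C_j^{-1/2}B_j\xi\big)_j.$$

Then $F^\top F=S$ and $F^\top Uk=\sum_j\mu_jB_j^\top k_j$. With $\Gamma\triangleq U(\Lambda_1\times\dots\times\Lambda_r)$, the sum in (3.1) equals $\max_{\gamma\in\Gamma}\{\langle\gamma,F\xi\rangle-\frac12\|\gamma\|^2\}$. This maximum is attained precisely on $N(F\xi)$, where $N(z)$ denotes the set of points of $\Gamma$ nearest to $z$. Hence $\xi$ is the unique solution of (3.1) if and only if

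$$\xi=-G(A,T)F^\top\eta\quad\text{for some }\eta\in\operatorname{co}N(F\xi).\tag{3.2}$$

We call $N\subset\Gamma$ a *cell* if $\Omega(N)\triangleq\{z\mid N(z)=N\}$ is nonempty, and we denote by $L(N)$ the span of the differences of its points. Thus $\operatorname{co}N$ is a Delaunay cell and $\Omega(N)$ is the dual Voronoi face. They lie in translates of $L(N)$ and $L(N)^\perp$, respectively.

Let $W\triangleq FG(A,T)F^\top$. By (3.2), exactly one cell satisfies

$$0\in\Omega(N)+W\operatorname{co}N,\tag{3.3}$$

namely $N(F\xi)$. Indeed, if $z=-W\eta$ with $z\in\Omega(N)$ and $\eta\in\operatorname{co}N$, then $-G(A,T)F^\top\eta$ satisfies (3.2). The same uniqueness holds for every $W\succeq0$, as we see by taking $A=I$, $T=\mathbb R^d$ and $F=W^{1/2}$.

We call the cell in (3.3) *optimal*, and write $L$ for its $L(N)$. If $\det_LW>0$, then the equation $F\xi=-W\eta$ determines $\eta\in\operatorname{co}N$ uniquely. If, in addition, $\eta$ is in the relative interior of $\operatorname{co}N$, we call the optimal cell *nondegenerate*.

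**Lemma 3.1:** Suppose that $\Gamma$ is random and that its law is invariant under translations of $\mathbb R^d$. Then there is a measure $\nu$ on the subspaces of $\mathbb R^d$, independent of $W$, with the following property. For every $W\succeq0$, the optimal cell is almost surely nondegenerate, and $L$ has the law

$$\frac{\det_LW}{\det(I+W)}\,\nu(dL).\tag{3.4}$$

In particular, for every $W\succeq0$,

$$\int\det\nolimits_LW\;\nu(dL)=\det(I+W).\tag{3.5}$$

**Proof:** Let $\Pi(N)\triangleq(I+W)^{-1}(\Omega(N)+W\operatorname{co}N)$. A cell is optimal if and only if $0\in\Pi(N)$, and translating $\Gamma$ translates $\Pi(N)$ by the same vector.

The map $(a,b)\mapsto a+Wb$ on $L(N)^\perp\oplus L(N)$ is block triangular, with determinant $\det_{L(N)}W$. Hence, with the convention $\infty\cdot0=0$,

$$\operatorname{vol}\Pi(N)=w(N)\det\nolimits_{L(N)}W/\det(I+W).\tag{3.6}$$

Here $w(N)$ is the product of the volumes of $\Omega(N)$ and $\operatorname{co}N$, taken in dimensions $d-\dim L(N)$ and $\dim L(N)$, respectively.

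Let $c(N)$ be the centroid of $N$, let $\mathcal C=[0,1)^d$, and let $f\ge0$ be measurable. We use translation invariance twice, as in Campbell's theorem [Sch.1]:

$$\begin{aligned}\mathbb E\sum_Nf(L(N))1_{\{0\in\Pi(N)\}}&=\mathbb E\sum_Nf(L(N))\operatorname{vol}(\Pi(N)\cap\mathcal C)\\&=\sum_{u\in\mathbb Z^d}\mathbb E\sum_{c(N)\in\mathcal C}f(L(N))\operatorname{vol}(\Pi(N)\cap(\mathcal C-u))\\&=\mathbb E\sum_{c(N)\in\mathcal C}f(L(N))\operatorname{vol}\Pi(N).\end{aligned}\tag{3.7}$$

The left side is $\mathbb Ef(L)$. Hence (3.4) holds with $\nu\triangleq\mathbb E\sum_{c(N)\in\mathcal C}w(N)\delta_{L(N)}$, and (3.5) states that it is a probability law.

Finally, let $\Pi'(N)=\Pi(N)$ if $\det_{L(N)}W=0$. Otherwise, let $\Pi'(N)$ be the part of $\Pi(N)$ that comes from the relative boundary of $\operatorname{co}N$. These sets have volume zero. Hence (3.7), applied to $\Pi'$, shows that degeneracy has probability zero. ■

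We return to $W=FG(A,T)F^\top$, which has rank $s$. Let $w_1,\dots,w_s$ be its nonzero eigenvalues, and define

$$V=V(L)\triangleq\{\xi\in T\mid F\xi\perp L\},\qquad\text{so that }T_0\subset V\subset T.\tag{3.8}$$

**Theorem 3.1:** Under the hypothesis of Lemma 3.1,

$$\mathbb E\,G(A,V)=G(A+S,T),\tag{3.9a}$$

$$\mathbb P(V=T)=\prod_{a=1}^s\frac1{1+w_a},\qquad\mathbb P(V=T_0)=\prod_{a=1}^s\frac{w_a}{1+w_a}.\tag{3.9b}$$

**Proof:** For $H\succ0$, let $W_H\triangleq FG(H,T)F^\top$. We will use two determinant identities:

$$\det\nolimits_TH\,\det(I+W_H)=\det\nolimits_T(H+S),\qquad\det\nolimits_TH\,\det\nolimits_LW_H=\kappa(L)\det\nolimits_{V(L)}H,\tag{3.10}$$

where $\kappa(L)\triangleq\det_L(FP_TF^\top)$. The first is Sylvester's identity. In the second, both sides vanish unless $P_TF^\top$ is injective on $L$. If it is, then $V(L)$ is the orthogonal complement in $T$ of $P_TF^\top L$, and the relation is Jacobi's identity for complementary minors of a matrix and its inverse.

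By (3.5) and (3.10), for every $H\succ0$,

$$\int\kappa(L)\det\nolimits_{V(L)}H\;\nu(dL)=\det\nolimits_T(H+S).$$

By (3.4) and (3.10), the law of $L$ is $\kappa(L)\det_{V(L)}A\,\nu(dL)/\det_T(A+S)$. Hence

$$\mathbb E\,\frac{\det_VH}{\det_VA}=\frac{\det_T(H+S)}{\det_T(A+S)}.$$

For $H=A+uu^\top$, this reads $1+\mathbb E\langle u,G(A,V)u\rangle=1+\langle u,G(A+S,T)u\rangle$. Since $u$ is arbitrary, (3.9a) follows.

Next, (3.4) and (3.5), the latter applied to $\zeta W$ with $\zeta>0$, give

$$\mathbb E\,\zeta^{\dim L}=\prod_a\frac{1+\zeta w_a}{1+w_a}.$$

Almost surely $\det_LW>0$, so that $P_TF^\top$ is injective on $L$ and $\dim V=\dim T-\dim L$. The coefficients of $\zeta^0$ and $\zeta^s$ therefore give (3.9b). ■

## 4. FIXED DISCRETIZATION

For uniform grids we need the data to be generic, in the following sense.

**Assumption 4.1:**

(i) The number $1$ and the $d$ coordinates of $\hat y\triangleq(\hat y_1,\dots,\hat y_r)$ are linearly independent over the rationals.

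(ii) For each $j$ and each $z\in\mathbb R^p$, the points of $\mathbb Z^p$ nearest to $z$ in the norm $\langle k,C_jk\rangle^{1/2}$ are affinely independent. ■

**Remark 4.1:** Part (ii) holds if the entries of $C_j$ on and above the diagonal are rationally independent. Hence it always holds for $p=1$, and it holds for almost every $C_j$ in general. Indeed, a minimal affinely dependent set of nearest points has an integer relation $\sum a_k=0$, $\sum a_kk=0$. Equality of the distances then gives $\sum a_k\langle k,C_jk\rangle=0$. However, $\sum a_kkk^\top\neq0$, because some quadratic polynomial (a product of two barycentric coordinates) vanishes at all points of the set but one. ■

We say that locally finite sets *converge* if their counting measures converge vaguely. Thus, in any ball whose boundary misses the limit set, their points eventually correspond one to one to those of the limit set and converge to them.

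**Lemma 4.1:** Let $Y_q\subset Y$ be finite sets such that, along a sequence $q\to\infty$, $q(Y_q-\hat y_j)$ converges to a nonempty, locally finite set $\Lambda_j$ for each $j$. Then

(i) $q(\hat x_q-\hat x)$ converges to the solution $\xi$ of (3.1).

(ii) Suppose that the optimal cell $U(N_1\times\dots\times N_r)$ is nondegenerate and that each $N_j$ is affinely independent. Then $Y_q$ is eventually regular, $A_q\to A$, $P_{T_q}\to P_V$, and hence $J_q\to J(V)$.

**Proof:** (i) Choose $y_j^q\in Y_q$ within $O(1/q)$ of $\hat y_j$. Since $\nabla_y\phi(\hat x,\hat y_j)=0$ and $\sum_j\mu_jg_j=0$,

$$\psi(\hat x)\ge\psi_q(\hat x_q)\ge\sum_j\mu_j\phi(\hat x_q,y_j^q)\ge\psi(\hat x)-O(q^{-2})-O(q^{-1})\|\hat x_q-\hat x\|+\tfrac m2\|\hat x_q-\hat x\|^2.$$

Hence $\xi_q\triangleq q(\hat x_q-\hat x)$ is bounded, and

$$\psi_q(\hat x_q)=\psi(\hat x)+O(q^{-2}).\tag{4.1}$$

It follows that active points can accumulate only at the $\hat y_j$. Let $\hat y_j+k/q$ be an active point near $\hat y_j$. Since $C_j\succ0$, there is a $c>0$ such that

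$$-O(q^{-2})\le\phi(\hat x_q,y_j^q)-\phi(\hat x_q,\hat y_j)\le\phi(\hat x_q,\hat y_j+k/q)-\phi(\hat x_q,\hat y_j)\le q^{-2}\big(O(1)\|k\|-c\|k\|^2\big).$$

Hence $k$ is bounded.

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that $\xi_q\to\xi'$, and that the active points near $\hat y_j$ are $\hat y_j+k^q/q$, with $k^q\to k$, one for each $k$ in a fixed finite set $N_j'\subset\Lambda_j$. We may also assume that optimal multipliers $\lambda_{jk}^q\ge0$, which sum to one, converge to limits $\lambda_{jk}$. For any $k^q\to k$, Taylor's formula gives

$$\phi(\hat x_q,\hat y_j+k^q/q)=\phi(\hat x_q,\hat y_j)+q^{-2}\big[\langle k,B_j\xi'\rangle-\tfrac12\langle k,C_jk\rangle+o(1)\big],\tag{4.2a}$$

$$\nabla_x\phi(\hat x_q,\hat y_j+k^q/q)=g_j+q^{-1}\big[A_j\xi'+B_j^\top k+o(1)\big].\tag{4.2b}$$

By (4.2a), each point of $N_j'$ attains the $j$-th maximum in (3.1) at $\xi'$.

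The combination of the gradients (4.2b) with coefficients $\lambda_{jk}^q$ vanishes. Letting $q\to\infty$ and using Assumption 2.1(iii), we get $\sum_k\lambda_{jk}=\mu_j$. In particular, $N_j'$ is nonempty. Hence (4.1) and (4.2a) give $\phi(\hat x_q,\hat y_j)=\psi(\hat x)+O(q^{-2})$, so that $\langle g_j,\xi'\rangle=0$ for every $j$. Thus $\xi'\in T$.

Now apply $qP_T$ to the same combination. In the limit,

$$P_T\Big(A\xi'+\sum_j\mu_jB_j^\top\bar k_j\Big)=0,\qquad\bar k_j\triangleq\sum_{k\in N_j'}\frac{\lambda_{jk}}{\mu_j}\,k.$$

This is (3.2) with $\eta=U\bar k$. Hence $\xi'=\xi$ and $N_j'\subset N_j$.

(ii) By nondegeneracy, $\bar k_j$ lies in the relative interior of the simplex $\operatorname{co}N_j$. Hence $N_j'=N_j$ and all the $\lambda_{jk}$ are positive. Clearly $A_q\to A$.

Fix a base point $k_j\in N_j$ for each $j$. By (4.2b), the differences between the gradients at the base points tend to $g_j-g_1$, $j\ge2$, which form a basis of $T^\perp$. The differences within the $j$-th group, multiplied by $q$, tend to $B_j^\top(k-k_j)$, $k\in N_j\setminus\{k_j\}$. Taken over all $j$, these last vectors are the image under $F^\top$ of a basis of $L$.

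Since $P_TF^\top$ is injective on $L$, all these limit vectors together are linearly independent, and their orthogonal complement is $V$. Hence $Y_q$ is eventually regular and $P_{T_q}\to P_V$. Lemma 2.2(ii) completes the proof. ■

We consider two schemes.

(U) The grids are uniform, Assumption 4.1 holds, $q$ is drawn uniformly from $\{1,\dots,Q\}$, and $Q\to\infty$.

(R) $Y_q$ consists of $q^p$ independent points drawn from a continuous, positive density on $Y$, and $q\to\infty$.

Under (U), limiting probabilities are natural densities of sets of integers $q$. Let $V$ be defined by (3.8) with the following independent sets $\Lambda_j$. Under (U), $\Lambda_j=\mathbb Z^p-\omega_j$, with $\omega_j$ uniform on $[0,1)^p$. Under (R), $\Lambda_j$ is a homogeneous Poisson process whose intensity is the sampling density at $\hat y_j$. When $Y_q$ is not regular, we set $J_q=0$ and $\rho_q=0$.

**Theorem 4.1:** Suppose that Assumption 2.1 holds. Under either (U) or (R), the probability that $Y_q$ is regular tends to one, and $(J_q,\rho_q)$ converges in distribution to $(J(V),\rho(V))$. Furthermore,

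(i) $\rho(T_0)\le\rho(V)\le\rho(T)$, and both extreme values have positive probability. If $\rho(T_0)=\rho(T)$, then $\rho(V)=\hat\rho$. Otherwise $\rho(T_0)\le\hat\rho<\rho(T)$, and $\rho_q$ does not converge in probability to any constant.

(ii) The resolvent is preserved in the mean:

$$\lim\mathbb E\,(I-J_q)^{-1}=(I-\hat J)^{-1}.\tag{4.3a}$$

(iii) The relaxation times satisfy

$$t(\hat\rho)\le\lim\mathbb E\,t(\rho_q)\le(1+s)\,t(\hat\rho).\tag{4.3b}$$

**Proof:** The sets $q(Y_q-\hat y_j)$ converge jointly in distribution to the $\Lambda_j$. Under (U), this is Weyl's theorem [Kui.1]: Assumption 4.1(i) makes $q\hat y$ equidistributed modulo one. Under (R), it is the Poisson limit theorem for independent samples [Kal.1]. By Skorokhod's representation theorem [Kal.1], we may assume that this convergence, and the convergence $1/q\to0$, are almost sure.

The law of $\Gamma$ is translation invariant, so the optimal cell is almost surely nondegenerate, by Lemma 3.1. The sets $N_j$ are affinely independent, by Assumption 4.1(ii) under (U), and because Poisson points are almost surely in general position under (R). Hence Lemma 4.1(ii) gives the first assertion.

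(i) The bounds on $\rho(V)$, and the inequalities $\rho(T_0)\le\hat\rho\le\rho(T)$, follow from (2.5a). Both extremes have positive probability by (3.9b). If $\hat\rho=\rho(T)>0$, then a maximizer of the first quotient in (2.5a) must lie in $\ker S$, so that $\rho(T_0)=\rho(T)$. This proves (i).

(ii) By (2.4c), $\|J_q\|\le\sqrt{1-m}$. Hence $(I-J_q)^{-1}$ and $t(\rho_q)$ are uniformly bounded, and their means converge. Now (4.3a) follows from (2.5c) and (3.9a).

(iii) The lower bound follows from (2.5b), (3.9a) and the convexity of $\lambda_{\max}$.

For the upper bound, note that if $V'\subset V''$, then $G(H,V'')-G(H,V')=G(H,V''')$, where $V'''$ is the $H$-orthogonal complement of $V'$ in $V''$. Let $G_0\triangleq G(A,T_0)=G(A+S,T_0)$ and $G_2\triangleq G(A+S,T)$. Then $G(A,V)\succeq G_0$, while $0\preceq G_2-G_0\preceq G_2$ and $G_2-G_0$ has rank $s$. Hence

$$t(\rho(V))\le\lambda_{\max}(RG_0R)+\operatorname{tr}R(G(A,V)-G_0)R.$$

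The first term is at most $t(\hat\rho)$. By (3.9a), the mean of the second is $\operatorname{tr}R(G_2-G_0)R\le s\,t(\hat\rho)$. ■

By (2.5a), the case $\rho(T_0)=\rho(T)>0$ occurs only if some slowest direction in $T$ lies in $\ker S$, that is, moves none of the maximizers to first order.

**Example 4.1:** Let $p=1$. Then $L$ is a coordinate subspace of $\mathbb R^r$, indexed by a set $\mathcal I\subset\{1,\dots,r\}$. Applying (3.5) to diagonal matrices shows that $\nu$ gives mass one to each such subspace. Hence, under both (U) and (R),

$$V=\{\xi\in T\mid B_j\xi=0\ \ \forall j\in\mathcal I\}\quad\text{is selected through }\mathcal I\text{ with probability}\quad\frac{\det(W_{jk})_{j,k\in\mathcal I}}{\det(I+W)}.$$

For $n=r=1$, we recover the example in the introduction, which attains the lower bound in (4.3b). ■

**Example 4.2:** The upper constant in (4.3b) is also sharp. Let $n=p+1$, $0<a<b<1$, and

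$$\phi(x,y)=\tfrac12\langle x,Ax\rangle+\langle y-\hat y,Bx\rangle-\tfrac12\langle y-\hat y,C(y-\hat y)\rangle,$$

where $A=\operatorname{diag}(a,\dots,a,b)$, $B=\sqrt{b-a}\,[\,C^{1/2}\ \ 0\,]$, and $\hat y$, $C$ are generic. Then $A+S=bI$, $s=p$ and $t(\hat\rho)=(1-a)/b$.

With probability $(1-a/b)^p$, we have $V=T_0$ and $t(\rho(V))=(1-b)/b$. Otherwise $t(\rho(V))=(1-a)/a$. As $a\to0$, the ratio $\mathbb E\,t(\rho(V))/t(\hat\rho)$ tends to $1+p-b$, and $b$ can be arbitrarily small. The example also shows that, for a positive proportion of grids, the relaxation time can exceed $t(\hat\rho)$ by an arbitrarily large factor. ■

## 5. ADAPTIVE DISCRETIZATION

From now on the grids are uniform. Under Assumption 2.1, Algorithm 2.1 of [Pol.1], with discretization order $2$, takes the form below. We allow any positive exponent $\sigma$.

**Adaptive Discretization Algorithm 5.1:**

*Data:* $x_0\in\mathbb R^n$, an integer $q_{-1}\ge1$, $D>0$, $\sigma>0$.

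*Step 0:* Set $i=0$.

*Step 1:* Find an integer $q_i\ge q_{i-1}$ such that

$$D/q_i^2\le[-\theta_{q_i}(x_i)]^\sigma.\tag{5.1}$$

*Step 2:* Set $x_{i+1}=\Phi_{q_i}(x_i)$, increase $i$ by one, and return to Step 1. ■

By the error bound for linear interpolation in $y$, for every bounded set there is a $K>0$ such that, for $x,z$ in this set,

$$0\le\tilde\psi(x,z)-\tilde\psi_q(x,z)\le K/q^2,\qquad0\le\psi(x)-\psi_q(x)\le K/q^2.\tag{5.2}$$

Hence $\theta_q(x)\to\theta(x)$, and Step 1 is well defined whenever $x_i\ne\hat x$. As in [Pol.1], we consider only runs in which no iterate equals $\hat x$. We fix $K$ for the unit ball about $\hat x$.

For $\omega$ in the torus $\mathbb R^d/\mathbb Z^d$, let $\xi(\omega)$ solve (3.1) with $\Lambda_j=\mathbb Z^p-\omega_j$. The cost in (3.1) is jointly continuous and uniformly strongly convex, so $\xi(\cdot)$ is continuous. By Lemma 4.1(i) and the compactness of the torus,

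$$q(\hat x_q-\hat x)-\xi(q\hat y)\to0\quad\text{as }q\to\infty.\tag{5.3}$$

**Lemma 5.1:** For any $\sigma,D>0$, Algorithm 5.1 yields $q_i\to\infty$ and $x_i\to\hat x$.

**Proof:** If $q_i$ were eventually equal to some $q$, then (2.4a) would give $\theta_q(x_i)\to0$, contradicting (5.1). By (2.4c),

$$\|x_{i+1}-\hat x\|\le\sqrt{1-m}\,\|x_i-\hat x\|+2\|\hat x_{q_i}-\hat x\|,$$

and the last term tends to zero by (5.3). ■

**Theorem 5.1:** Suppose that Assumption 2.1 holds, and let $\{x_i\}$ be constructed by Algorithm 5.1.

(i) If $\sigma>1$, then $\overline{\lim}\,\|x_i-\hat x\|^{1/i}\le\hat\rho$, for every $D>0$.

(ii) If $\sigma=1$, then for every $\bar\rho>\hat\rho$ there is a $\bar D$ such that $\overline{\lim}\,\|x_i-\hat x\|^{1/i}\le\bar\rho$ whenever $D\ge\bar D$.

**Proof:** Let $e_i\triangleq\|x_i-\hat x\|$. By Lemma 5.1, we may take $i$ so large that all the points below lie in the unit ball about $\hat x$. Write $q=q_i$, $z=\Phi(x_i)$ and $z'=\Phi_q(x_i)$. By strong convexity and (5.2),

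$$\tilde\psi_q(x_i,z')+\tfrac12\|z-z'\|^2\le\tilde\psi_q(x_i,z)\le\tilde\psi(x_i,z)\le\tilde\psi(x_i,z')-\tfrac12\|z-z'\|^2.$$

Hence $\|z-z'\|^2\le K/q^2$, and Lemma 2.2(i) gives

$$\|x_{i+1}-\hat x-\hat J(x_i-\hat x)\|\le\sqrt K/q_i+o(e_i).\tag{5.4}$$

Next, (2.4b) with $z=\hat x$, together with (5.2), gives $\psi(x_{i+1})-\psi(\hat x)\le\frac12e_i^2+K/q_i^2$. Hence, by (2.4a), (5.2) and the fact that $q_{i+1}\ge q_i$,

$$-\theta_{q_{i+1}}(x_{i+1})\le\psi(x_{i+1})-\psi(\hat x)+K/q_{i+1}^2\le\tfrac12e_i^2+2K/q_i^2.$$

The test (5.1) now yields

$$1/q_{i+1}\le D^{-1/2}\big(e_i+\sqrt{2K}/q_i\big)^\sigma.\tag{5.5}$$

Let $\rho_0>\hat\rho$. Choose a norm $|\cdot|$ and a constant $c$ such that $\|\cdot\|\le|\cdot|\le c\|\cdot\|$ and $|\hat J\xi|\le\rho_0|\xi|$ for all $\xi$. Let $b\triangleq\max\{c\sqrt K/\rho_0,\sqrt{2K}\}$, which does not depend on $D$, and let $u_i\triangleq|x_i-\hat x|+b/q_i$. Then $u_i\to0$, and (5.4), (5.5) give

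$$u_{i+1}\le\rho_0u_i+bD^{-1/2}u_i^\sigma+o(u_i).$$

If $\sigma>1$, then $\overline{\lim}\,u_{i+1}/u_i\le\rho_0$, and (i) follows since $\rho_0>\hat\rho$ is arbitrary. For (ii), take $\rho_0<\bar\rho$ and $\bar D=b^2/(\bar\rho-\rho_0)^2$. ■

For comparison, the bound in [Pol.1] depends only on the Armijo parameters and on bounds for $\phi_{xx}$, and hence it does not reflect $S$. Theorem 5.1 shows that the test recovers the full effect of $S$, although none of the finite problems it uses contains this term. We now show that the condition $\sigma>1$ cannot be relaxed, uniformly in $D$.

**Theorem 5.2:** Suppose that Assumptions 2.1 and 4.1(i) hold, that $s\ge1$, and that Step 1 always selects the smallest admissible $q_i$. Then $\bar\xi\triangleq\max_\omega\|\xi(\omega)\|>0$. If either $\sigma<1$, or $\sigma=1$ and $D<m^2\bar\xi^{\,2}/32$, then $q_i=O(i)$ and

$$\overline{\lim_{i\to\infty}}\ i\,\|x_i-\hat x\|>0.\tag{5.6}$$

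In particular, the convergence is not linear.

**Proof:** By (3.2), $\xi(0)=0$. Since $s\ge1$, we have $W\neq0$. Hence, for almost every $\omega$, the set $\Gamma$ has a single point $\gamma$ nearest to the origin, and $W\gamma\ne0$. For such $\omega$, (3.2) excludes $\xi(\omega)=0$. Thus the zero set of $\xi(\cdot)$ has measure zero, and $\bar\xi>0$.

Let $\varepsilon_0=0$ if $\sigma<1$, and $\varepsilon_0=\sqrt{8D}/m$ if $\sigma=1$. In both cases $2\varepsilon_0<\bar\xi$.

Suppose that $q_i-q_{i-1}\to\infty$ along a subsequence, and write $Q=q_{i-1}$. For each fixed integer $l\ge0$, the test (5.1) eventually fails at $x_i$ for $q=Q+l$. Hence, by (2.4a),

$$\overline{\lim}\ Q\,\|x_i-\hat x_{Q+l}\|\le\varepsilon_0.$$

In view of (5.3), we can pass to a further subsequence on which $Q(x_i-\hat x)\to v$ and $Q\hat y\to\omega$. Then $\|v-\xi(\omega+l\hat y)\|\le\varepsilon_0$ for every $l\ge0$. The points $\omega+l\hat y$ are dense in the torus, so $\|v-\xi(\cdot)\|\le\varepsilon_0$ everywhere. Since $\xi(0)=0$, we get $\bar\xi\le2\varepsilon_0$, a contradiction.

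Therefore the increments $q_i-q_{i-1}$ are bounded, and $q_i=O(i)$. Since $q_i\to\infty$, the set of values taken by $q_i$ has positive lower density. Choose $\varepsilon>0$ so small that the closed set $\{\omega\mid\|\xi(\omega)\|\le\varepsilon\}$ has measure less than this density. By equidistribution, $\|\xi(q_i\hat y)\|>\varepsilon$ for infinitely many $i$. By (5.3), $\|\hat x_{q_i}-\hat x\|\ge\varepsilon/(2q_i)$ for infinitely many $i$.

Finally, (2.4c) and the triangle inequality give

$$(1-\sqrt{1-m})\,\|\hat x_{q_i}-\hat x\|\le\|x_i-\hat x\|+\|x_{i+1}-\hat x\|,$$

which proves (5.6). ■

## 6. CONCLUSIONS

For the problems considered here, fixed discretization does not in general preserve the exact rate of the PPP algorithm. It preserves the mean of $(I-J)^{-1}$, and this forces its limiting mean relaxation time to be at least that of the undiscretized algorithm. Adaptive discretization with $\sigma>1$ does at least as well as the undiscretized rate. Hence it matches or improves on the average fine grid in relaxation time.

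The two behaviors are separated by the mesh size. By (5.4), which holds for a constant $q$ as well, an iterate near $\hat x$ follows the undiscretized linearization as long as its error is large compared with $1/q$. The rates in Theorem 4.1 govern the iteration only below that scale. An exponent $\sigma>1$ refines the grid quickly enough to avoid them, whereas the schemes in Theorem 5.2 keep pursuing the fluctuating solutions $\hat x_q$.

We have not treated backtracking step sizes, maximizers on the boundary of $Y$, or constrained problems.

## 7. REFERENCES

[All.1] E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt, "A Mesh-Independence Principle for Operator Equations and Their Discretizations", *SIAM J. Numer. Anal.*, Vol. 23, pp. 160-169, 1986.

[Duv.1] V. Duval and G. Peyré, "Sparse Regularization on Thin Grids I: the Lasso", *Inverse Problems*, Vol. 33, 055008, 2017.

[Ede.1] H. Edelsbrunner, "Deformable Smooth Surface Design", *Discrete Comput. Geom.*, Vol. 21, pp. 87-115, 1999.

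[Ede.2] H. Edelsbrunner and A. Nikitenko, "Average and Expected Distortion of Voronoi Paths and Scapes", arXiv:2012.03350.

[Hen.1] N. Henze, "Joint Extreme-Value Asymptotics for the Radius and Centre of Smallest Enclosing Balls", arXiv:2611.23402, 2026.

[Het.1] R. Hettich and K. O. Kortanek, "Semi-Infinite Programming: Theory, Methods, and Applications", *SIAM Review*, Vol. 35, pp. 380-429, 1993.

[Kal.1] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, New York, 2002.

[Kui.1] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[Mut.1] M. Mutný, M. Dereziński and A. Krause, "Convergence Analysis of Block Coordinate Algorithms with Determinantal Sampling", arXiv:1910.11561.

[Ort.1] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[Pir.1] O. Pironneau and E. Polak, "On the Rate of Convergence of Certain Methods of Centers", *Mathematical Programming*, Vol. 2, pp. 230-258, 1972.

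[Pol.1] E. Polak and L. He, "Rate Preserving Discretization Strategies for Semi-Infinite Programming and Optimal Control", Memorandum No. UCB/ERL M89/112, University of California, Berkeley, 1989.

[Psh.1] B. N. Pshenichnyi and Yu. M. Danilin, *Numerical Methods in Extremal Problems*, Nauka, Moscow, 1975.

[Rob.1] S. M. Robinson, "Perturbed Kuhn-Tucker Points and Rates of Convergence for a Class of Nonlinear-Programming Algorithms", *Mathematical Programming*, Vol. 7, pp. 1-16, 1974.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *J. Optim. Theory Appl.*, Vol. 155, pp. 855-882, 2012.

[Sch.1] R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.

[Sti.1] G. Still, "Discretization in Semi-Infinite Programming: the Rate of Convergence", *Mathematical Programming*, Vol. 91, pp. 53-69, 2001.
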